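# The Computational Power of One-Head Interactive Turing Machines

Claude

*Autonomous unpublished manuscript*

Interactive recurrent neural networks are regarded as equivalent to interactive Turing machines. However, the environment sends a new bit at every time step, so a machine has to store its input while it computes. Here, we ask on which tapes a single head can do both. Taking the Cayley graph of a finitely generated group as the tape, and allowing advice to be written on it, we prove that one-head machines have the power of interactive real-weighted networks if and only if the group has exponential growth. An effective version holds for rational weights. In particular, no one-head machine with a finite-dimensional tape can write each of its input bits twice, however long it delays its answers. Interactive rational-weighted networks are therefore strictly more powerful than one-tape interactive Turing machines. We also prove that every additional dimension of the tape enlarges the class of realizable translations, and that a tape of subexponential growth regains full power exactly when arbitrarily long stretches of the input may be ignored.

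## 1 Introduction

The computational power of a neural model is usually determined by finding an equivalent abstract machine. Siegelmann and Sontag (1994, 1995) proved in this way that recurrent networks are Turing equivalent with rational weights and more powerful with real weights. In such results, the shape of the machine's memory is immaterial. One tape with one head is enough, and this fact is still used to obtain the universality of finite-precision recurrent models with an external memory (Zubić, Li, Wang, & Scaramuzza, 2026).

Van Leeuwen and Wiedermann (2001, 2006) developed a theory of machines that exchange infinite streams with their environment. Cabessa and Siegelmann (2012) brought neural networks into this framework. In their scenario, the environment sends a bit at every step, whereas the system may stay silent for as long as it needs. They characterized the translations of streams realized by rational and real networks, and they stated that rational networks are equivalent to interactive Turing machines, which they defined with one work tape and one head.

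However, an environment that never waits affects the two models differently. A network can store incoming bits in some neurons while other neurons compute. A single head that goes back to consult an old bit receives new bits on the way and has to leave them near its path. Moving those bits elsewhere takes further steps, which bring further bits. It is therefore natural to ask whether one head can keep up at all, and how the answer depends on the geometry of the tape. To our knowledge, this question has not been considered.

In this letter, we show that the answer is governed by the growth of the tape. Sections 2 and 3 give the definitions. Section 4 states the results and compares them with earlier work. Section 5 proves the impossibility result for tapes of subexponential growth, section 6 separates the dimensions, and section 7 contains the matching constructions. Section 8 concludes.

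## 2 Preliminaries

We write $\{0,1\}^*$, $\{0,1\}^\omega$, and $\{0,1\}^{\le\omega}$ for the sets of finite, infinite, and arbitrary binary words, and $\lambda$ for the empty word. The prefix $s(0)\cdots s(t)$ of $s$ is denoted by $s[0{:}t]$. A *factor* of a word is a finite block of consecutive letters. Logarithms are in base 2.

An *ω-translation* is a function $\psi:\{0,1\}^\omega\to\{0,1\}^{\le\omega}$. It is *continuous* if $\psi(s)=\lim_t f(s[0{:}t])$ for some function $f:\{0,1\}^*\to\{0,1\}^*$ that preserves the prefix order. It is *recursive continuous* if $f$ can be chosen recursive. An example is the *doubling translation*

$$s\longmapsto s(0)s(0)s(1)s(1)s(2)s(2)\cdots .$$

For $H\subseteq\mathbb N$, let $s_H$ be the stream obtained from $s$ by setting all bits at times outside $H$ to 0. A translation $\psi$ *depends only on* $H$ if $\psi(s)=\psi(s_H)$ for all $s$. The set $H$ has *long gaps* if its complement contains arbitrarily long intervals.

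Throughout, $G$ is an infinite group with a finite symmetric generating set $S$ containing the identity 1. We write $|g|$ for the word length of $g$ and put $B_r=\{g:|g|\le r\}$. Since $|B_{r+r'}|\le|B_r||B_{r'}|$, the limit $\gamma=\lim_r|B_r|^{1/r}$ exists, and $|B_r|\ge\gamma^r$ for all $r$. The group has *exponential growth* if $\gamma>1$ and *subexponential growth* otherwise. The groups $\mathbb Z^d$, always taken with their standard generators, have subexponential growth.

## 3 Interactive Computation

**3.1 Interactive Recurrent Neural Networks.** At each time $t\ge0$, an interactive system receives a bit $s(t)$ and either emits one bit or stays silent. It *realizes* the ω-translation that maps $s$ to the sequence of emitted bits.

An interactive recurrent neural network (IRNN) is a finite synchronous network of saturated-linear neurons. It has one input line, a binary data line, and a binary validation line that tells when a data bit is emitted. We write IRNN[$\mathbb Q$] or IRNN[$\mathbb R$] according to whether the weights are rational or real. We need only the following result (Cabessa & Siegelmann, 2012, propositions 2 and 4):

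**Theorem 1.** *An ω-translation is realizable by some IRNN[$\mathbb Q$] iff it is recursive continuous, and by some IRNN[$\mathbb R$] iff it is continuous.*

The storage problem does not affect this theorem. A network can push the incoming bits on one stack neuron while it empties another, and then exchange the two.

**3.2 Interactive Turing Machines over a Group.** An *interactive Turing machine* (ITM) *over* $G$ is a tuple $\mathcal M=(Q,\Gamma,\delta,q_0,\beta)$. Here $Q$ is a finite set of states, $q_0$ is the initial state, $\Gamma$ is a finite alphabet with at least two letters, and

$$\delta:Q\times\Gamma\times\{0,1\}\longrightarrow Q\times\Gamma\times S\times\{0,1,\lambda\}$$

is the transition function. The cells of the tape are the elements of $G$, and the *background* $\beta:G\to\Gamma$ gives their initial contents.

The head starts at $h_0=1$. At time $t$, the machine reads the cell $h_t$ and the bit $s(t)$. It changes state, rewrites the cell, emits a bit or nothing, and moves to $h_{t+1}=h_ta$, where $a\in S$ is given by $\delta$.

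The background may be blank, recursive, or arbitrary. In the last case it acts as advice. The one-tape ITMs of Cabessa and Siegelmann (2012, section 3.2) are ITMs over $\mathbb Z$ with blank background.

The word emitted during the first $t+1$ steps is a prefix-preserving function of $s[0{:}t]$. Hence every ITM over $G$ realizes a continuous translation. This translation is recursive continuous if $G$ has solvable word problem and $\beta$ is recursive.

## 4 The Computational Power of One-Head Machines

**4.1 The Classical Case.** Turing machines on Cayley graphs were studied by da Cunha (2010) and by Aubrun, Barbieri, and Sablik (2017). Over any infinite finitely generated group with solvable word problem, they compute exactly the recursive functions (da Cunha, 2010, section 3).

Geometry is known to affect speed. Two tapes are stronger than one in real time (Rabin, 1963), additional dimensions accelerate on-line computation (Hennie, 1966), and a deterministic one-tape machine needs quadratic time to simulate a queue (Li & Vitányi, 1988). These separations rest on a time bound and disappear without it. In the interactive scenario, the input cannot be postponed, but the output has no deadline.

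**4.2 The Interactive Case.** Our first result shows that a slowly growing tape prevents even the simplest recodings of a stream:

**Theorem 2.** *Let $G$ have subexponential growth, and let $\psi$ be an injective ω-translation realized by an ITM over $G$, with any background. Then every finite binary word is a factor of some output $\psi(s)$. In particular, no ITM over $G$ realizes the doubling translation, and IRNN[$\mathbb Q$]s are strictly more powerful than one-tape ITMs.*

**Proof.** Suppose that some word of length $k$ occurs in no output. Then the outputs have at most $(2^k-1)^{\lfloor\ell/k\rfloor}2^k$ factors of length $\ell$. This contradicts proposition 1 of section 5, with $H=\mathbb N$. The doubling translation is injective and recursive continuous, and its outputs avoid 010. The last claim follows from theorem 1. ∎

Thus the equivalence in theorem 3 of Cabessa and Siegelmann (2012) fails for the machines as formally defined there. Their procedure 1 assumes that all past input remains available during the computation.

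A second tape restores the equivalence. While the first head computes, the second writes the incoming bits in a row. The second head then walks back over this row. Meanwhile, the first copies the row on one track and records the new input on another, so the first tape again holds the whole input received so far.

The next result determines when a single head suffices:

**Theorem 3.** *For any infinite finitely generated group $G$, the following conditions are equivalent:*

*A. ITMs over $G$ with arbitrary backgrounds realize the same ω-translations as IRNN[$\mathbb R$]s.*

*B. Some ITM over $G$ realizes the doubling translation.*

*C. $G$ has exponential growth.*

*If $G$ has solvable word problem, they are also equivalent to:*

*D. ITMs over $G$ with recursive backgrounds realize the same ω-translations as IRNN[$\mathbb Q$]s.*

*If $G$ is linear or elementary amenable, they are also equivalent to:*

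*E. ITMs over $G$ with blank background realize all ω-translations realized by IRNN[$\mathbb Q$]s.*

**Proof.** Each of A, D, and E implies B, and B implies C by theorem 2. Condition C implies A and D by theorem 1, together with lemmas 3 and 4 and proposition 3 of section 7.

A finitely generated linear group is virtually solvable or contains a nonabelian free group (Tits, 1972). A finitely generated elementary amenable group is virtually nilpotent, and hence of polynomial growth, or contains a free semigroup on two generators (Chou, 1980). Virtually solvable groups are elementary amenable. In both classes, C therefore provides such a semigroup, and E follows from proposition 4. ∎

The tapes that fall short of the networks are not all equivalent:

**Theorem 4.** *For every $d\ge1$, some ω-translation is realized by an ITM over $\mathbb Z^{d+1}$ with blank background, but by no ITM over $\mathbb Z^d$ with any background.*

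**Proof.** This is proposition 2 of section 6. ∎

If $\mathcal C_d$ denotes the class of translations realized over $\mathbb Z^d$ with blank background, we obtain

$$\mathcal C_1\subsetneq\mathcal C_2\subsetneq\mathcal C_3\subsetneq\cdots\subsetneq\bigcup_d\mathcal C_d\subsetneq\{\psi:\psi\text{ is realized by an IRNN}[\mathbb Q]\}.$$

Finally, we determine how much of its input a machine must give up to regain full power:

**Theorem 5.** *Let $G$ have subexponential growth. For any $H\subseteq\mathbb N$, the following conditions are equivalent:*

*A. Every continuous ω-translation that depends only on $H$ is realized by some ITM over $G$.*

*B. $H$ has long gaps.*

*If $H$ is recursive and $G$ has solvable word problem, the same holds for recursive continuous translations and recursive backgrounds.*

**Proof.** Condition B implies A by lemmas 3 and 4 and proposition 5. If B fails, then every interval of some fixed length $k$ meets $H$. Let $\psi$ write each bit $s(t)$ with $t\in H$ exactly $2k$ times. An output factor of length $\ell$ is determined by its starting position modulo $2k$ and by at most $\ell/(2k)+2$ input bits. Proposition 1 applies with $\alpha=1/k$ and $\eta=1/(2k)$. Moreover, $\psi$ is recursive continuous when $H$ is recursive. ∎

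The case $H=k\mathbb N$ shows that it is not enough to run the machine $k$ times faster than its environment. On the other hand, it is enough to ignore the intervals $[2^n,2^n+n]$, whose union has density zero.

## 5 Tapes of Subexponential Growth

Information received while the head is in a region must be emitted there, left there, or carried out. We make this precise by combining crossing sequences (Hennie, 1965) with a coding argument in the manner of Paul, Seiferas, and Simon (1981).

Fix an ITM $\mathcal M$ over $G$, a finite set $R\subseteq G$, a finite interval $J$ of times, and a set $F\subseteq J$. Fix the input bits at all times outside $F$, and give the remaining $2^{|F|}$ streams the uniform distribution.

A *visit* is a maximal subinterval $[t,t+\ell)$ of $J$ during which the head is in $R$. Its *summary* consists of its duration $\ell$, the displacement $h_t^{-1}h_{t+\ell}\in B_\ell$, the state at time $t+\ell$, and the number of bits emitted during the visit. Two streams are *similar* if they have the same visits with the same summaries and agree at all times outside the visits.

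By induction on time, runs on similar streams have the same state, head position, tape outside $R$, and output length. This holds at every time of $J$ outside the visits, and also at the end of $J$.

Let $i(s)$ be the number of times of $F$ that lie in visits. Let $m(s)\le2^{i(s)}$ be the number of streams similar to $s$. Put

$$c(\ell)=\log|B_\ell|+3\log(\ell+1)+\log|Q|+4 .$$

**Lemma 1.** *With the sum taken over the durations $\ell$ of all visits,*

$$\mathbb E\,[\,i(s)-\log m(s)\,]\le\mathbb E\sum c(\ell).$$

**Proof.** We encode a similarity class by going through $J$ in order. At a time $t\in F$ outside the visits, we write $s(t)$. At the start of a visit, we write $\ell$ in a self-delimiting code of at most $2\log\ell+1$ bits, followed by the other three entries of the summary in fields whose lengths depend only on $\ell$. The summary takes at most $c(\ell)$ bits.

A reader who knows the fixed data can keep track of the time, the state, the head, and the tape outside $R$. The reader therefore knows which kind of item comes next and when the code ends. Hence this is a prefix code for the classes, with lengths at most $|F|-i(s)+\sum c(\ell)$. Its expected length is at least the entropy of the class, which equals $|F|-\mathbb E\log m(s)$. ∎

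Now take $J=[0,T)$. We say that $s$ *returns* if $h_t\in R$ for some $t\ge T$. From time $T$ until such a return, the run does not depend on the contents of $R$. Returning is therefore a property of the similarity class.

The *residue* of $s$ is the content of $R$ at time $T$ if $s$ returns, and is empty otherwise. A returning class has at most $|\Gamma|^{|R|}$ residues, and any other class has one. We shall use the following immediate property:

(∗) *Similar streams with the same residue emit the same bits, in the same output positions, at all times outside the visits, including all times $t\ge T$.*

Let $\tau$ be the total duration of the visits in $[0,T)$, and let $\nu$ be their number. For a random input, we write

$$W_T(R)=\mathbb E\,\tau,\qquad X_T(R)=\mathbb E\,\nu,\qquad P_T(R)=\Pr[s\text{ returns}].$$

**Lemma 2.** *Let $G$ have subexponential growth. For no distribution of the input do there exist constants $0<\theta<1$, $C>0$, and an integer $k\ge1$ such that, for all $r$ and $T$,*

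$$W_T(B_r)\le\theta\,W_T(B_{r+k})+C\,|B_{r+k}|\,P_T(B_{r+k})+C.\tag{5.1}$$

**Proof.** Suppose that inequality 5.1 holds. Iterating it, and using $W_T\le T$ and $P_T\le1$, we get

$$W_T(B_r)\le2C\sum_{j\ge0}\theta^j|B_{r+(j+1)k}|\le C'|B_r|,\qquad C'=2C\sum_{j\ge0}\theta^j|B_{(j+1)k}|.$$

The constant $C'$ is finite because the growth is subexponential. Hence $W(r)=\lim_TW_T(B_r)$ is at most $C'|B_r|$. In particular, the head almost surely spends a finite time in each ball, so $P_T(B_r)\to0$ as $T\to\infty$.

Passing to the limit in inequality 5.1 gives $W(r)\le\theta W(r+k)+C$. With $c_0=C/(1-\theta)$, this reads

$$W(r+k)-c_0\ge\theta^{-1}\,(W(r)-c_0).$$

The head is in $B_r$ at times $0,\dots,r$, so $W(r)>c_0$ for large $r$. Thus $W(r)$ grows exponentially, which contradicts $W(r)\le C'|B_r|$. ∎

**Proposition 1.** *Let $G$ have subexponential growth, and let $\alpha>\eta\ge0$ and $C\ge0$. Suppose that every interval of $\ell$ times contains at least $\alpha\ell-C$ elements of $H$. Suppose also that $\psi$ is injective on the streams that vanish outside $H$, and that their images have altogether at most $2^{\eta\ell+C}$ factors of each length $\ell$. Then no ITM over $G$ realizes $\psi$.*

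**Proof.** Suppose that $\mathcal M$ realizes $\psi$. Choose the bits at times in $H$ independently and uniformly, and set the others to 0. We apply lemma 1 with $R=B_r$, $J=[0,T)$, and $F=H\cap J$, conditionally on the bits after $J$.

By (∗), the class, the residue, and the words emitted during the visits determine the whole output. By injectivity, they determine the input. The word emitted during a visit of duration $\ell$ is a factor whose length is at most $\ell$ and is fixed by the summary. Therefore

$$\log m(s)\le\eta\tau+C\nu+\mathbf 1_{\{s\text{ returns}\}}|B_r|\log|\Gamma|,\qquad i(s)\ge\alpha\tau-C\nu .$$

Subexponential growth gives a constant $C'$ with $c(\ell)\le(\alpha-\eta)\ell/2+C'$ for all $\ell$. Lemma 1 now yields a constant $K>0$, independent of $r$ and $T$, such that

$$W_T(B_r)\le K\,X_T(B_r)+K\,|B_r|\,P_T(B_r).$$

Every visit except the first is immediately preceded by a time spent in $B_{r+1}\setminus B_r$. Hence

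$$X_T(B_r)\le W_T(B_{r+1})-W_T(B_r)+1 .$$

Substitution gives inequality 5.1 with $\theta=K/(K+1)$ and $k=1$, contrary to lemma 2. ∎

## 6 Tapes of Different Dimensions

Put $D=d+1$ and $b=4D+1$. We define an ITM over $\mathbb Z^D$ with blank background that reads its input in *commands* of $b$ bits. The first $4D$ bits of a command correspond to the list of unit vectors

$$e_1,e_1,-e_1,-e_1,\ \dots,\ e_D,e_D,-e_D,-e_D .$$

On each of these bits, the machine emits 0, and it moves by the corresponding vector if the bit is 1. The last bit of the command is its *datum*. On reading it, the machine emits the bit stored in the scanned cell, or 0 if the cell is blank, and stores the datum there. Let $\psi_D$ be the realized translation.

**Proposition 2.** *No ITM over $\mathbb Z^d$ realizes $\psi_{d+1}$.*

**Proof.** Suppose that $\mathcal M$ does. Let $\rho\ge2$ be an integer to be chosen later. Put $\kappa=\rho^d\log|\Gamma|$, and fix an integer $N>2\kappa$. The constants $C_1$ and $C_2$ below depend only on $\mathcal M$ and $d$.

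We first describe a random input. Let $V=\{0,\dots,N-1\}^D$. For $1\le j\le D$, fix a lexicographic order $<_j$ on $V$ in which coordinate $j$ is the least significant. All these orders have the same first point and the same last point. From one point to the next, and from the last to the first, each coordinate is unchanged or increases by 1 modulo $N$.

The map $u(y)=\min(2y,\,2(N-y)-1)$ is injective on $\{0,\dots,N-1\}$, and its values at cyclically consecutive points differ by at most 2. Applying $u$ to each coordinate places $V$ in $\mathbb Z^D$ so that each of the moves just described takes one command.

The input consists of stages $n=0,1,2,\dots$ of $N^D$ commands each. Stage $n$ addresses the points of $V$ in the order $<_{j_n}$. The directions $j_n$ and all the data are independent and uniform. We identify a datum by the pair $(n,z)$ of its stage and its point. It has one position in the output, namely the one that answers the command for $z$ in stage $n+1$. Since $\mathcal M$ emits at most one bit per step, it emits no datum of stage $n$ before receiving all of that stage.

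Fix $T$ and a cube $R\subseteq\mathbb Z^d$ of side $\rho$, so that $|R|=\rho^d$. Let $I$ and $O$ be the sets of data received and emitted, respectively, during the visits to $R$ in $[0,T)$. Put $I_n=\{z:(n,z)\in I\}$ and

$$Z=\bigl(X_T(R)+W_T(R)/\rho\bigr)\log\rho .$$

Since $|B_\ell|\le(2\ell+1)^d$, we have $c(\ell)\le C_1(1+\ell/\rho)\log\rho$. We use lemma 1 twice, each time conditionally on all the directions and on the data outside $J$.

First, take $J=[0,T)$. The sets $I$ and $O$ depend only on the similarity class. By (∗), similar streams with the same residue agree on $I\setminus O$. Hence $\log m(s)\le|I\cap O|+\kappa\mathbf 1_{\{s\text{ returns}\}}$. Since $i(s)=|I|$, we obtain

$$\mathbb E\,|I\setminus O|\le C_1Z+\kappa P_T(R).\tag{6.1}$$

Second, let $J$ consist of the times of stage $n$ that precede $T$. Similar streams with the same content of $R$ at the end of $J$ have the same configuration and output length at that moment. They therefore emit the same bits afterward, and these include all data received in $J$. Thus $\log m(s)\le\min(|I_n|,\kappa)$, while $i(s)=|I_n|$. The stages are longer than $\rho$, so they cut a visit of duration $\ell$ into at most $2+\ell/\rho$ pieces. Summing over $n$ gives

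$$\sum_n\mathbb E\,\max(|I_n|-\kappa,\,0)\le2C_1Z.\tag{6.2}$$

Next, order the data as they occur in the output. For a set $Y$ of data, let $\partial Y$ be the number of consecutive pairs with exactly one member in $Y$. The set $O$ is a union of at most $\nu$ intervals, so $\partial O\le2\nu$. A visit of duration $\ell$ receives at least $\ell/b-1$ data and emits at most $\ell/b+1$. Hence $|I|\ge\tau/b-\nu$ and $|O\setminus I|\le|I\setminus O|+2\nu$. It follows that

$$\partial I\le\partial O+2|I\setminus O|+2|O\setminus I|\le6\nu+4|I\setminus O|.\tag{6.3}$$

Suppose that $|I_n|\le2\kappa<N$. Among the data of stage $n$, each line of $V$ in direction $j_{n+1}$ is an interval of the output order. No such line is contained in $I_n$, so each one that meets $I_n$ contributes a pair to $\partial I$.

The inequality of Loomis and Whitney (1949) states that if a finite set $Y\subseteq\mathbb Z^D$ meets $p_j$ lines in direction $j$, then $p_1\cdots p_D\ge|Y|^{D-1}$. For $Y=I_n$, the arithmetic mean of the $p_j$ is therefore at least $|I_n|/(2\kappa)^{1/D}$. Moreover, $I_n$ is determined by stages $0,\dots,n$, and so it is independent of $j_{n+1}$. Consequently,

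$$\sum_n\mathbb E\bigl[\,|I_n|\,\mathbf 1_{\{|I_n|\le2\kappa\}}\bigr]\le(2\kappa)^{1/D}\,\mathbb E\,\partial I.\tag{6.4}$$

When $|I_n|>2\kappa$, we have $|I_n|\le2(|I_n|-\kappa)$. Inequalities 6.1 to 6.4 thus give

$$W_T(R)/b-X_T(R)\le\mathbb E|I|\le(2\kappa)^{1/D}\bigl(6X_T(R)+4C_1Z+4\kappa P_T(R)\bigr)+4C_1Z .$$

Since $X_T(R)\le Z$, there is a constant $C_\rho$, independent of $T$ and of the position of $R$, such that

$$W_T(R)\le C_2\,\rho^{d/D}\bigl(X_T(R)+W_T(R)/\rho\bigr)\log\rho+C_\rho P_T(R).\tag{6.5}$$

Finally, we sum inequality 6.5 over all cubes of side $\rho$ that meet $B_r$. These cubes lie in $B_{r+k}$, where $k=d\rho$, and there are at most $|B_{r+k}|$ of them. A cell belongs to $\rho^d$ cubes, and one move of the head enters at most $\rho^{d-1}$ cubes. Therefore

$$\rho^dW_T(B_r)\le\sum_RW_T(R)\le\rho^dW_T(B_{r+k}),\qquad\sum_RX_T(R)\le\rho^{d-1}W_T(B_{r+k})+\rho^d .$$

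After division by $\rho^d$, we obtain inequality 5.1 with $\theta=2C_2\,\rho^{-1/D}\log\rho$. For large $\rho$, we have $\theta<1$, contrary to lemma 2. ∎

## 7 Tapes of Exponential Growth and Inputs with Long Gaps

We construct machines on trees and then transfer them to $G$. A *tree* here is an infinite rooted tree of bounded degree, with ordered children and with labels from a finite set. We require that always taking the last child gives an infinite branch, called the *spine*. The depth of a vertex $v$ is denoted by $|v|$. A machine on a tree is defined like an ITM. Its head moves along edges and sees the label of the scanned vertex, its number of children, and its rank among its siblings.

A *shelf* is a register of a vertex that is written at most once. A *recorder for* $H$ is a silent machine on a tree with three properties:

1. It copies or discards input bits without inspecting their values.
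2. It crosses every edge infinitely often.
3. For each $t\in H$, it eventually copies $s(t)$ to a shelf.

The next lemma shows that recording is the only difficulty:

**Lemma 3.** *Suppose that a tree $\mathcal T$ has a recorder for $H$, and let $\psi$ be a continuous ω-translation that depends only on $H$. Then $\psi$ is realized by a machine on $\mathcal T$, after one suitable bit is added to each label of the spine. If $\mathcal T$ and $H$ are recursive and $\psi$ is recursive continuous, no added bits are needed.*

**Proof.** Let $\psi$ be the limit of the prefix-preserving function $f$. The added bits encode $f$, $H$, and the original labeled tree. In the recursive case, these objects are computed instead.

Consider a second machine $\mathcal P$ on $\mathcal T$, which has no input port, writes on a separate track, and can read the shelves. It uses the spine as an ordinary Turing tape. It can reach any vertex with a given address by extending a marked path from the root one edge at a time.

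For each $t\in H$ in turn, $\mathcal P$ simulates the recorder on symbolic inputs to find out where $s(t)$ is shelved. It goes there, waits until the shelf is written, and reads the bit. In this way it obtains the successive prefixes of $s_H$. It applies $f$ to each prefix and emits the part of the result not yet emitted. Its output is $\psi(s_H)=\psi(s)$. We may assume that $\mathcal P$ crosses an edge at every step.

We run both machines with the head of the recorder. The state of $\mathcal P$ is stored at the vertex where $\mathcal P$ stands. Whenever the recorder leaves this vertex by the edge that $\mathcal P$ wants to take, one step of $\mathcal P$ is executed as well, and its new state is carried across. The recorder is never delayed. It crosses every edge infinitely often in both directions, so every step of $\mathcal P$ is eventually executed. ∎

**Lemma 4.** *There is a tree $\mathcal T_G$ whose only infinite branch is its spine and which satisfies $\sum_v\mu^{-|v|}=\infty$ for $\mu=\gamma^{1/16}$. Any machine on $\mathcal T_G$ or on its spine, with any labeling, can be simulated step for step by an ITM over $G$. If $G$ has solvable word problem, then $\mathcal T_G$ is recursive, and recursive labelings give recursive backgrounds.*

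**Proof.** Start with a geodesic from 1 to an element $x_0$ of length 2. Given $x_i$, put $r_i=|x_i|$. Since $G$ is infinite, it contains a geodesic of length $8r_i$, which we translate so that its midpoint is $x_i$.

One half of this geodesic avoids $\{g:|g|<r_i/2\}$. Indeed, two points of that set on opposite halves would be at distance more than $r_i$ along the geodesic, but less than $r_i$ through 1. Follow such a half, and call its endpoint $x_{i+1}$. Then $3r_i\le r_{i+1}\le5r_i$.

The spine is an abstract copy of the concatenation of these paths. At the vertex corresponding to $x_i$, attach a copy of a shortest-path spanning tree of the ball $x_iB_{\lfloor r_i/2\rfloor}$. That vertex has depth $2+4\sum_{j<i}r_j\le3r_i$. The attached tree thus has at least $\gamma^{r_i/4}=\mu^{4r_i}$ vertices, all of depth at most $4r_i$. Each attached tree contributes at least 1 to the sum, which therefore diverges.

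The natural map $\mathcal T_G\to G$ preserves adjacency. The path and the ball that start at $x_i$ lie in $\{g:r_i/2\le|g|\le5r_i\}$, and each $g$ belongs to at most three of these sets. Counting the initial geodesic, at most seven vertices map to any cell.

We give each of these vertices its own track. The background records its label, its rank, and the generator and track that lead to each of its neighbors. This permits a step-for-step simulation. If the word problem is solvable, all choices can be made by finite search. The vertices above $g$ can then be listed, because they come from the initial geodesic or from indices with $r_i\le2|g|$. ∎

The next construction is related to the jeep problem (Fine, 1947), in which a vehicle with a bounded tank needs exponentially much fuel to cross a desert. Here, free memory plays the part of the fuel: every step uses some, and the head can transport only a bounded amount.

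**Proposition 3.** *Let $\mathcal T$ be a tree whose only infinite branch is its spine. If $\sum_v\mu^{-|v|}=\infty$ for some $\mu>1$, then $\mathcal T$ has a recorder for $\mathbb N$.*

**Proof.** By decreasing $\mu$, we may assume that $\mu\le3/2$. Let $\Delta$ bound the degrees, and choose an integer $L\ge\Delta+3$ with $L(\mu-1)\ge\mu+1$.

Each vertex has a first-in, first-out buffer and a shelf for $L$ bits. The head is either unloaded or carries a load of $L$ bits. A vertex is *full* if all shelves in its subtree are written. Spine vertices are never full.

A marker, called the *post*, starts at the root. Its itinerary consists of successive depth-first tours, the $k$th of which turns back at the spine vertex of depth $k$. Each tour is finite, by König's lemma. The recorder repeats the following procedure:

```
Procedure 1   (one time step, with the head at v)
  append the incoming bit to the buffer of v
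  if the head is unloaded and the buffer has at least L bits then
    move the L oldest bits of the buffer to the load
  end if
  if the head is loaded and the shelf of v is empty then
    move the load to the shelf
  end if
  if the head is loaded then
    go to the first child that is not full, or to the parent if there is none
  else if the post is not at v then
    go one edge toward the post
  else
    take the post along the next edge of its itinerary
  end if
```

All tests are local. Each vertex remembers which children are full, and this record is updated whenever the head comes up from a child. Each vertex also remembers the edge by which the post last left it, or points to its parent if the post has never been there. The itinerary requires only the last move of the post and a mark on the spine vertices it has reached.

A loaded head crosses an edge downward only before the lower endpoint is full, and upward only afterward. Consecutive crossings of an edge have opposite directions. Hence:

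(∗∗) *For each edge, it happens at most once that two consecutive crossings are both loaded.*

We first show that the buffers are bounded. Suppose that two successive arrivals at $v$ are loaded. Either the first load was shelved at $v$, or the head left and came back loaded along the same edge. By (∗∗), this happens at most $\Delta+1$ times, so at most $\Delta+2$ loaded arrivals occur in a row.

By induction, each step that begins unloaded leaves fewer than $L$ bits in the buffer. Indeed, after the incoming bit is appended, the buffer holds at most $(L-1)+(\Delta+2)+1<2L$ bits, and $L$ of them are removed if possible. The same count bounds the buffer at all other times. Thus a finite alphabet suffices.

We now show that the post moves infinitely often. Suppose that it arrives at a vertex $p$ at time $t_0$ and stays there forever. From then on, every move away from $p$ is loaded. Let $U$ be the subtree of a spine vertex that the head has not reached by time $t_0$. The complement of $U$ is finite and contains $p$.

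Every load is shelved in finite time: the head climbs until it is at a vertex that is not full, and then descends through such vertices to an empty shelf. An unloaded head walks toward $p$ and must pick up a load no later than at $p$, since the post does not move. Hence infinitely many shelves are written, and the head reaches every spine vertex. Inside $U$, it descends a spine edge only when loaded, and so only after the shelf of the upper vertex is written and all its other children are full. Therefore every shelf of $U$ is eventually written.

Put $w(v)=\mu^{-\operatorname{dist}(p,v)}$. Let $\Phi$ be the sum, over all bits in the buffers and in the load, of the weight $w$ of their current vertex. For $v\ne p$, consider the edge from $v$ toward $p$. After $t_0$, its crossings alternate between outward and inward, starting with an outward one. Charge the bit received at each step to the crossing made at that step. Then $\Phi$ changes as follows:

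- An outward crossing adds $\mu w(v)-L(\mu-1)w(v)\le-w(v)$.
- An inward crossing adds $w(v)$, and a further $L(\mu-1)w(v)\le Lw(v)/2$ if it is loaded.
- Writing the shelf of $v$ subtracts $Lw(v)$.

By (∗∗), at most one inward crossing of the edge is loaded. The total contribution of the edge is thus at most 0 before such a crossing, and at most $Lw(v)/2$ afterward. For $v\in U$, inward means upward, so a loaded inward crossing occurs only after the shelf of $v$ has been written, which happens after $t_0$. At every time $t\ge t_0$, we therefore have

$$0\le\Phi(t)\le\Phi(t_0)+\frac L2\sum_{v\notin U}w(v)-\frac L2\sum_{v\in U,\ \text{shelf written by }t}w(v).$$

Since $w(v)\ge\mu^{-|p|}\mu^{-|v|}$, the last sum tends to infinity. This is a contradiction.

The post thus follows its whole itinerary, and every edge is crossed infinitely often. Each buffer is bounded, is served in order, and receives infinitely many bits. Hence every input bit is eventually loaded and shelved. ∎

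When $G$ contains a free semigroup, no background is needed:

**Proposition 4.** *If two elements $g_0,g_1$ of $G$ generate a free semigroup, then every recursive continuous ω-translation is realized by an ITM over $G$ with blank background.*

**Proof.** We give a recorder for $\mathbb N$ on the complete binary tree. Round $n\ge1$ is a depth-first tour down to depth $n$. The vertices of that depth are recognized as those not yet visited. Each incoming bit is left at the vertex where it arrives, which adds at most three bits per vertex and round.

The head enters each vertex from above with at most three bits, and it starts each round with none. At a new vertex, it shelves these bits. At any other vertex, it combines them with the bits that arrived there in the previous round. It divides these six or fewer bits into two loads of at most three, one for each child. Every bit received in round $n$ is thus shelved in round $n+1$.

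Distinct words in $g_0,g_1$, including the empty word, give distinct cells of $G$. A move in the binary tree can be made in a fixed number $k$ of steps, leaving the intermediate cells untouched. The machine marks the root, and it writes the rank of every other vertex on first arriving there. It treats the $k$ bits received during a move as one symbol. The recorder and the proof of lemma 3 apply unchanged to such symbols. ∎

Finally, long gaps allow recording on the spine alone:

**Proposition 5.** *If $H$ has long gaps, then the ray $0,1,2,\dots$, suitably labeled, has a recorder for $H$. The labeling is recursive if $H$ is.*

**Proof.** Put $n_0=t_0=0$. For $k\ge1$, choose the least $n_k>n_{k-1}$ such that, with $t_k=t_{k-1}+2n_k$, the interval $[t_k-n_{k-1},\,t_k+n_{k-1}]$ is disjoint from $H$. Such a choice exists because $H$ has long gaps. Mark the vertices $n_1,n_2,\dots$.

The head repeatedly walks from 0 to the first unused mark and back, so it is at 0 exactly at the times $t_k$. Among these, only $t_0$ can belong to $H$. A vertex $x$ with $n_{k-1}<x\le n_k$ is scanned at time $t_{k-1}+x$ and at the times $t_j\pm x$ with $j\ge k$. For $j>k$, these times lie outside $H$, since $x\le n_{j-1}$. It therefore suffices to give each vertex three shelves, for the bits received during its first three visits. ∎

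## 8 Conclusion

When the environment never waits, the geometry of a one-head memory determines what can be computed, even with unlimited time. Exponential growth is necessary and sufficient for a suitably prepared tape to match interactive recurrent neural networks. Finite-dimensional tapes form a strict hierarchy below the networks, and they regain full power exactly when they may ignore arbitrarily long stretches of the input.

The proofs in sections 5 and 6 remain valid if the transition function changes arbitrarily with time. They therefore apply to a fixed-size network with Boolean activations and time-dependent weights that controls an external memory through one moving head. They do depend on there being only one head. In particular, they do not cover the advice machines of Cabessa and Siegelmann (2012), which have two auxiliary tapes.

One case is left open. We proved condition E of theorem 3 for all groups that contain a free semigroup on two generators. For the remaining groups of exponential growth, our recorder relies on a tree drawn in the background. We do not know whether a machine can always find such a tree on a blank tape while its input keeps arriving.
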